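# Constructions of Bounded-Delay Optical Priority Queues With a Limited Number of Recirculations by Packet Copying

Claude

*Autonomous unpublished manuscript*

**Abstract**—An optical packet survives only a limited number of recirculations through Switches and fiber Delay Lines (SDL). The greedy SDL constructions that respect such a limit require the delay of a packet to be known when it arrives. In this paper, we study queues in which it is not known: FIFO, LIFO and priority queues with external departure requests, and $N\times N$ output-buffered switches with a priority queue at each output. Every packet whose delay is at most $D$ must leave at exactly the right time, after at most $k$ recirculations.

With a crossbar switch this is impossible for $D>k$, however many fibers are used. It becomes possible when the switch can send copies of a packet into several fibers, even though every copy inherits the recirculation count of its source. For such a switch and $1\le k\le\log_2D$, we show that $O((1+N/k)D^{1/k}\log^2D)$ fibers suffice, and that $\Omega(kND^{1/k})$ fibers are necessary under every routing policy. For $N\ge D^{1-1/k}$, the minimum number of fibers is $\Theta(kND^{1/k})$, with absolute constants. For a single queue and fixed $k\ge2$, we prove the stronger lower bound $\Omega((D\log D)^{1/k})$. Thus a FIFO queue needs asymptotically more fibers than a 2-to-1 FIFO multiplexer, but only by a polylogarithmic factor.

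**Index Terms**—FIFO queues, LIFO queues, optical buffers, output-buffered switches, packet copying, priority queues, recirculations.

## I. Introduction

Optical buffers are commonly built from bufferless switches and fiber delay lines. A packet sent into a fiber is out of reach until it comes out at the other end, so a long or uncertain wait is usually realized by many passes through the switch. Every pass adds noise and crosstalk. A usable construction must therefore limit the number of recirculations as well as the number of fibers.

Cheng [3] studied this constraint for 2-to-1 FIFO multiplexers. Cheng, Chang, Yang, Chao, Lee and Lien [1] treated these multiplexers together with linear compressors and linear decompressors. They reduced the problem, under a self-routing scheme, to an integer representation problem, and showed that every optimal choice of delays is greedy. Huang and Cheng [2] then identified the optimal choices. With $M$ fibers and a fixed limit $k$, these constructions reach a maximum delay of order $M^k$.

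In those three types of queues, the delay of a packet is known on arrival and determines its route. This is no longer so when a server may pause or a later packet may overtake an earlier one. SDL constructions are known for FIFO queues [4], LIFO queues [5], priority queues [6]–[8] and routers [9]. In particular, Tang *et al.* [8] construct a priority queue with buffer $B$ from $O(\log^2B)$ fibers. However, exact crossbar emulations of these queues cannot respect a small recirculation limit (Proposition 2 below). At the other extreme, the broadcast-and-select buffer [10], [11] supports priorities with one recirculation. It copies every packet into fibers of all delays $1,2,\ldots,D$, and so needs $D$ fibers (or wavelength channels) per input. This paper determines the tradeoff between these extremes up to a polylogarithmic factor, and up to a constant factor when there are many ports.

We now describe the model. Time is slotted, and a link carries at most one packet per slot. The *ideal priority switch* has $N$ arrival links, $N$ departure links, and an initially empty queue for each departure link. Every packet has a destination and a fixed priority, and priorities are distinct. In slot $t$, the arriving packets join their queues. Then, for each $j$ with request bit $c_j(t)=1$, the packet of highest priority in queue $j$, if there is one, departs. The arrivals, priorities and requests are arbitrary, and we call them the *inputs*. The *delay* of a packet is its departure slot minus its arrival slot. Its *rank* is its position in its queue, with rank 1 for the highest priority. For $N=1$ this is a priority queue, and FIFO and LIFO queues are special cases.

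We take the buffers to be unlimited. Our constructions work unchanged for finite buffers that discard the packets of lowest priority on overflow. Our lower bounds hold for every buffer size of at least $D$.

A *construction* consists of one switch and $M$ feedback fibers with positive integer delays $d_1,\ldots,d_M$. In every slot, each fiber entrance and each departure link selects at most one fiber exit or arrival link. Signals that are not selected are discarded. The selections in slot $t$ may be any function of the inputs up to and including slot $t$. In a *crossbar switch*, no signal is selected twice. A *copying switch* has no such restriction.

**Definition 1** *A construction emulates an ideal system with maximum delay $D$ and $k$ recirculations if the following holds for all inputs. Every packet with delay at most $D$ in the ideal system appears on the correct departure link in the correct slot, and the signal that appears there has made at most $k$ passes through fibers since the packet arrived.*

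Packets with larger delay may be dropped. Some bound on the delay is unavoidable, since no signal can be kept for more than $k\max_fd_f$ slots. Note that copying does not reset the recirculation count.

**Proposition 2** *If a construction with a crossbar switch emulates a FIFO, LIFO or priority queue with maximum delay $D$ and $k$ recirculations, then $D\le k$. If the inputs are known $\ell$ slots in advance, then still $D\le k(\ell+1)$.*

**Proof.** Let one packet arrive in slot 0, and let the only request come in slot $D$. Suppose that the packet enters a fiber of delay greater than $\ell+1$ in slot $t$. Then $t+\ell+1<D$. Moving the request to slot $t+\ell+1$ does not change the inputs through slot $t+\ell$, so the packet is inside that fiber when it is requested. This is a contradiction. Hence every pass lasts at most $\ell+1$ slots. ∎

Copying is therefore necessary. It is also physically natural. Switch matrices built from amplifier gates [12] split every input among all outputs on every pass, so a copy is made by opening a second gate. In our first construction, passive taps and splitters can do all the copying (Remark 8). As in [1], we measure signal degradation only by the number of passes.

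Let $M^*(N,D,k)$ be the smallest number of fibers with which a copying switch can emulate the ideal priority switch with maximum delay $D$ and $k$ recirculations. Our main result is that there are absolute constants $c,C>0$ such that
$$
c\,kND^{1/k}\le M^*(N,D,k)\le C\min\Big\{\Big(1+\frac Nk\Big)D^{1/k}\log^2D,\ \ kND^{1/k}+D\Big\}\tag{1}
$$
for all $N\ge1$, $D\ge6$ and $1\le k\le\log_2D$. The two sides are always within a factor $O(\log^2D)$. They agree up to a constant factor if $N\ge D^{1-1/k}$, and also if both $k$ and $N$ are $\Omega(\log D)$. They cannot be made to agree by improving the constructions alone, because we also prove that, for every fixed $k\ge2$,
$$
M^*(1,D,k)=\Omega\big((D\log D)^{1/k}\big).\tag{2}
$$
Both lower bounds already hold for FIFO queues and for LIFO queues.

Section II gives a class of multilevel constructions and proves the upper bounds in (1). Section III proves the lower bounds in (1) and (2). Section IV concludes the paper, and the lemmas are proved in the appendices.

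## II. A Class of Multilevel Constructions

A *bank* is a set of fibers that always receive copies of the same signal. To *feed* a packet into a bank is to send it into all fibers of that bank. A bank accepts one packet per slot.

Consider first $N=1$, $k=2$ and $D=m^2$. Take a long bank with delays $m,2m,\ldots,(m-1)m$ and a short bank with delays $1,2,\ldots,m$. Feed a packet into both banks when it arrives, and into the short bank again whenever it comes out of the long one. The packet is then available in each of the next $D$ slots after at most two passes.

With many packets, up to $m-1$ of them come out of the long bank together, and they cannot all enter the short bank. Only packets of rank at most $m$ can depart within $m$ slots, so on average about one packet per slot needs the short bank. But these urgent packets may all have arrived at multiples of $m$, in which case they always come out together. We need delays for the long bank that allow *every* set of urgent packets to be spread out in time.

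The only property of priority queues used in this discussion is the following one.

**Definition 3** *Consider a system with at most $N$ arrival links and at most $N$ departure links, whose departures in each slot are determined by the inputs up to that slot. It is $N$-predictable if, for every slot $t$ and every integer $w\ge1$, the inputs before slot $t$ determine a set $U(t,w)$ of at most $Nw$ packets that contains every packet arriving before $t$ and departing in $[t,t+w)$.*

The ideal priority switch is $N$-predictable. Let $U(t,w)$ consist of the packets of rank at most $w$ at the end of slot $t-1$. Any other waiting packet must wait for at least $w$ departures from its queue. Similarly, a link shared by $N$ FIFO classes is $N$-predictable under any scheduler. The priority queue with a loss link defined in [6], [8] is 2-predictable: regard the loss link as a second departure link, and take the $w$ highest and the $w$ lowest packets.

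**Theorem 4** *Suppose that $N\ge1$ and $1\le k\le\log_2D$. With a copying switch, every $N$-predictable system can be emulated with maximum delay $D$ and $k$ recirculations using*
$$
O\big((1+N/k)\,D^{1/k}\log^2D\big)
$$
*fibers. The implied constant is absolute, and the fiber delays depend only on $N$, $D$ and $k$.*

When there are many ports, the logarithms can be removed.

**Theorem 5** *Suppose that $N\ge1$ and $1\le k\le\log_2D$. Then*
$$
M^*(N,D,k)\le208\,kND^{1/k}+16D.
$$

The two constructions have the same structure. Split $\lceil\log_2D\rceil$ into $k$ positive integers that differ by at most one, and let $m_1,\ldots,m_k$ be the corresponding powers of 2. Put $w_i=m_1m_2\cdots m_i$. Then
$$
2\le m_i\le2D^{1/k},\qquad D\le w_k<2D,\qquad\sum_{i=1}^kw_i<4D.\tag{3}
$$
An *$i$-frame* is an interval of $w_i$ slots that starts at a multiple of $w_i$.

The banks are arranged in levels $1,\ldots,k$. Level 1 has $13N$ banks, each with the delays $1,2,\ldots,3w_1$. The other levels will be specified in the proofs. The controller simulates the ideal system and follows three rules.

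**(R1)** An arriving packet is fed at once into one bank of every level.

**(R2)** Let $2\le i\le k$, and let $F$ be the $(i-1)$-frame that starts in slot $t$. A packet is *due* for $F$ if it belongs to $U(t,3w_{i-1})$ and was fed into level $i$ during $[t-3w_i,t)$. Every due packet is taken from the exit of a level-$i$ fiber in one slot of $F$ and is fed into level $i-1$. At most $12N$ such transfers from level $i$ occur in any slot.

**(R3)** A departing packet is taken from its arrival link if its delay is zero, and from the exit of a level-1 fiber otherwise.

A feeding is omitted if the packet has left the ideal system by the end of the slot in question. Under these rules, every level receives at most $13N$ packets per slot.

The proofs rest on two lemmas. The first says that it is enough to carry out (R1) and (R2).

**Lemma 6** *Suppose that (R1) and (R2) are carried out for an $N$-predictable system. Then (R3) can be carried out for every packet of delay at most $D$, and the construction emulates the system with maximum delay $D$ and $k$ recirculations.*

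**Proof.** See Appendix A. ∎

The second lemma supplies the delays. It describes an expanding bipartite graph between feeding slots and exit slots. An arbitrary expander will not do: a fiber has the same delay in every slot, so the graph must be invariant under translation. We write $\mathbf Z_w$ for the integers modulo $w$.

**Lemma 7** *Suppose that $N\ge1$, $m\ge2$ and $w\ge1$ are integers, and that $I$ is a set of $Nm$ indices. Let*
$$
L=\left\lceil\log_2(em)+\frac{128\ln(mw)}N\right\rceil.
$$
*There are sets $A_u\subseteq\mathbf Z_w$, $u\in I$, each of size at most $1+2L(1+\log_2m)$, such that every $S\subseteq I\times\mathbf Z_w$ satisfies*
$$
\Big|\bigcup_{(u,v)\in S}(v+A_u)\Big|\ge\min\Big\{\frac{|S|}{2N},\ \frac w4\Big\}.\tag{4}
$$

**Proof.** See Appendix B. ∎

In the proof of Lemma 7, the index $u$ selects steps of a random Cayley graph [13] through a disperser. This way of combining two graphs comes from Goldreich and Wigderson [14] and from the zig-zag product [15]. We apply it at all scales at once, and control all the scales by a single Fourier estimate. This is why the constants in (4) do not depend on $m$ or $w$.

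**Proof. (Proof of Theorem 4)** Fix $2\le i\le k$ and put $w=w_{i-1}$. Level $i$ has $13N$ banks, so a free bank is available for every feeding. Let $I$ be the set of pairs $(b,q)$, where $b$ is one of these banks and $1\le q\le3m_i$. Apply Lemma 7 with $m=39m_i$, and represent the elements of $\mathbf Z_w$ by $0,\ldots,w-1$. Bank $b$ has one fiber for each positive number of the form
$$
qw+\alpha\quad\text{or}\quad(q-1)w+\alpha,\qquad1\le q\le3m_i,\ \ \alpha\in A_{(b,q)}.\tag{5}
$$

We show that (R2) can be carried out in the frame $F=[t,t+w)$. For every due packet, choose one of its feedings into level $i$ during $[t-3w_i,t)$. Suppose that it took place at bank $b$ in slot $\tau$. Write $\tau=t-qw+v$, where $1\le q\le3m_i$ and $0\le v<w$, and associate the point $((b,q),v)\in I\times\mathbf Z_w$ with the packet. This point determines the bank and the slot, so distinct packets have distinct points.

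Let $\alpha\in A_{(b,q)}$. The slot $t+((v+\alpha)\bmod w)$ lies in $F$, and it exceeds $\tau$ by one of the two numbers in (5). Hence the packet comes out of bank $b$ in that slot.

Now take any $x$ due packets. Since $x\le|U(t,3w)|\le3Nw$, it follows from (4) that the number of slots of $F$ in which at least one of them comes out of level $i$ is at least
$$
\min\{x/(2N),\,w/4\}\ge x/(12N).
$$
By Hall's marriage theorem, applied with $12N$ copies of each slot, every due packet can be assigned a slot of $F$ in which it comes out of level $i$, with at most $12N$ packets assigned to any slot. The assignment uses only information available before slot $t$. Thus (R2) can be carried out, and Lemma 6 gives the emulation.

It remains to count the fibers. By (3) and $k\le\log_2D$, we have $\log(39m_i)=O((\log D)/k)$ and $\log(39m_iw)=O(\log D)$. Therefore
$$
|A_u|=O\Big(\frac{\log D}k\Big(\frac{\log D}k+\frac{\log D}N\Big)\Big).
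$$
Each level $i\ge2$ has at most $78Nm_i\max_u|A_u|$ fibers, and level 1 has $39Nm_1$ fibers. Summing over the $k$ levels and using $m_i\le2D^{1/k}$ gives the stated bound. ∎

**Remark 8** A bank can be realized as one delay line with a tap at each of its delays. The construction of Theorem 4 then has $13kN$ tapped lines. A line of level $i$ has length at most $4w_i$, so the total length is less than $208ND$. This is optimal up to the constant, since the ideal priority switch may hold $ND$ packets that all depart with delay $D$. Apart from the taps and a splitter on each arrival link, no signal is used twice, so the remaining connections can be made by a crossbar switch.

For Theorem 5, we choose the exit slots of a packet at the time it is fed, using the order of the priorities.

**Proof. (Proof of Theorem 5)** Fix $2\le i\le k$ and put $w=w_{i-1}$. For every $o\in\mathbf Z_w$, level $i$ has $\lceil26N/w\rceil$ banks of *offset* $o$. Each of them consists of the $4m_i$ fibers whose delays lie in $[1,4w_i]$ and are congruent to $o$ modulo $w$.

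We assume that level $i$ receives at most $13N$ packets per slot, and show that it can accept them and carry out (R2). The assumption holds for $i=k$, and it then follows for the lower levels by downward induction.

When a packet is fed into level $i$ in slot $\tau$, we give it a *label* $(\phi,\gamma)\in\mathbf Z_w\times\{1,\ldots,12\}$, which replaces any label it had at this level. We call $\phi$ its *phase*, and we send it into a free bank of offset $\phi-\tau$. The packets fed in one slot are handled one at a time, using the ranks at the end of that slot. We maintain the following invariant.

**(I)** Two labeled packets in the same queue whose ranks differ by less than $3w$ have different labels.

As long as two packets are both in a queue, no packet between them can leave it. Their rank difference therefore never decreases, and arrivals and departures preserve (I).

When a packet is to be labeled, (I) excludes at most $6w$ labels. So at most $w/2$ phases have all 12 of their labels excluded. The other phases correspond to at least $(w/2)(26N/w)=13N$ banks, and fewer than $13N$ banks have been taken in this slot. Hence there is an allowed label with a free bank.

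Consider the packets due for the frame $F=[t,t+w)$, with their labels at the end of slot $t-1$. The latest feeding of such a packet before slot $t$ lies in $[t-3w_i,t)$. As its bank has all the delays of its offset up to $4w_i$, the packet comes out in the slot of $F$ that is congruent to its phase. We transfer it in that slot. The due packets have rank at most $3w$ at the end of slot $t-1$, so by (I) at most 12 of them from any one queue have the same phase. Thus there are at most $12N$ transfers per slot, and Lemma 6 applies.

Level $i\ge2$ has at most $(26N+w_{i-1})\,4m_i=104Nm_i+4w_i$ fibers, and level 1 has $39Nm_1$. The theorem follows from (3). ∎

## III. Every Construction Needs Nearly As Many Fibers

The bounds in this section allow arbitrary fiber delays, arbitrary routing and unlimited copying. They use only inputs in which arrival link $j$ sends only to queue $j$ and all packets depart by slot $D$. The priorities may be in FIFO order or in LIFO order.

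**Theorem 9** *Suppose that $N\ge1$, $k\ge1$ and $D\ge6$, and let $n$ be the largest power of 2 not exceeding $D/3$. If a copying switch with $M$ fibers emulates $N$ FIFO, LIFO or priority queues with maximum delay $D$ and $k$ recirculations, then*
$$
M\ge\frac3{\pi^2}\,N\theta\,(\ln n-k\ln\theta)\quad\text{for every }\theta\ge1.\tag{6}
$$
*In particular, $M\ge c\,kND^{1/k}$ for $k\le\log_2D$, where $c>0$ is an absolute constant.*

A tradeoff of the same form is known between the depth and the weight of spanning trees on a line [16]. The factor $N$ shows that sharing the fibers among the queues cannot avoid this cost.

**Theorem 10** *Suppose that $M\ge2$ and $k\ge2$. If a copying switch with $M$ fibers emulates one FIFO, LIFO or priority queue with maximum delay $D$ and $k$ recirculations, then*
$$
D\le\frac{800\,(M+1)^k}{\ln M}.\tag{7}
$$

For fixed $k$, inequality (7) gives first $\log M=\Omega(\log D)$ and then (2). In particular, the order $M^k$ attained in [1], [2] is out of reach for these queues, even with copying.

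Both proofs use random requests under which the packet that departs in a given slot cannot be guessed far in advance.

**Lemma 11** *Suppose that $n$ is a power of 2 and $H$ is an integer with $n\le H\le D/3$. Let $T=2H-1$. Suppose that every queue receives exactly $n$ packets, with prescribed priorities and in prescribed slots of $[0,H)$. There is a random sequence of requests with the following properties.*

*(i) Every queue has a departure in slot $T$, and all packets depart by slot $D$.*

*(ii) For every construction, every fiber $f$ and every $1\le\sigma\le T$, the probability that $f$ receives in slot $T-\sigma$ a packet whose departure slot is $T$ is at most $\max\{1/n,\ 2/(\sigma+1)\}$.*

**Proof.** See Appendix C. ∎

**Proof. (Proof of Theorem 9)** Apply Lemma 11 with $H=n$. As $\sigma\le T=2n-1$, the bound in part (ii) equals $2/(\sigma+1)$.

Trace each of the $N$ signals that depart in slot $T$ back to its arrival. To a pass through a fiber of delay $d$ that ends in slot $T-s$, assign the ratio $\rho=(s+d+1)/(s+1)$ and the charge $\ln^+(\rho/\theta)$, where $\ln^+y=\max\{\ln y,0\}$. Along one route, the product of the ratios telescopes to the delay of the packet plus one, which exceeds $n$. A route has at most $k$ passes and $\theta\ge1$, so its charges add up to at least $\ln n-k\ln\theta$.

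A given fiber in a given slot belongs to at most one of the $N$ routes. Taking expectations, using Lemma 11(ii) and writing $x=s+1$, we obtain
$$
N(\ln n-k\ln\theta)\le\sum_{f=1}^M\ \sum_{x=1}^\infty\frac2{x+d_f}\ln^+\frac{x+d_f}{\theta x}.\tag{8}
$$
The summand is nonincreasing in $x$, so the inner sum is at most the integral over $(0,\infty)$. With the substitution $y=\theta x/(x+d_f)$, this integral becomes
$$
\frac2\theta\int_0^1\frac{\ln(1/y)}{1-y/\theta}\,dy\le\frac2\theta\int_0^1\frac{\ln(1/y)}{1-y}\,dy=\frac{\pi^2}{3\theta}.
$$
Together with (8), this proves (6).

For the last statement, note that $n\ge2$ and $D<6n\le n^4$. We consider two cases.

*Case 1: $k\le\ln n$.* Take $\theta=n^{1/k}/e$. Then (6) gives
$$
M\ge\frac{3}{e\pi^2}\,kNn^{1/k}\ge\frac1{2e\pi^2}\,kND^{1/k}.
$$

*Case 2: $\ln n<k\le\log_2D$.* Here $D^{1/k}\le e^4$ and $k\le6\ln n$. Taking $\theta=1$ gives
$$
M\ge\frac3{\pi^2}N\ln n\ge\frac1{2e^4\pi^2}\,kND^{1/k}.
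$$
This completes the proof. ∎

For Theorem 10, we also choose the arrival slots adversarially. We find a set of slots from which too few routes continue, and let packets arrive only when every possible first pass ends in that set. The set is chosen at random, as in the lower bound on the degree of dispersers [17]. Here the probabilities are weighted to match Lemma 11.

**Proof. (Proof of Theorem 10)** Let
$$
W=(M+1)^{k-1},\qquad H=\left\lceil\frac{256MW}{\ln M}\right\rceil,\qquad T=2H-1,\qquad\sigma_0=\left\lfloor\frac H{4M}\right\rfloor.
$$
Since $W>M\ge\max\{\ln M,\ln^2M\}$, we have $\sigma_0\ge32W/\ln M\ge1$. Also $3H\le800(M+1)^k/\ln M$. It therefore suffices to derive a contradiction from $D\ge3H$.

For an integer $\sigma\ge\sigma_0$, let $\mu(\sigma)$ be the number of fibers $f$ for which $\sigma-d_f$ is a sum of at most $k-2$ fiber delays. Repetitions are allowed, and the empty sum is 0. There are at most $(M+1)^{k-2}$ such sums, so
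$$
\sum_\sigma\mu(\sigma)\le W.\tag{9}
$$
Define a weight $\omega(\sigma)=2\mu(\sigma)/\sigma$ and a probability $p(\sigma)=\min\{1,\sigma/(16W)\}$. The weight $\omega(Z)$ of a set $Z$ is the sum of the weights of its elements.

For a slot $a\in[0,H)$, let $R(a)$ be the set of nonnegative numbers of the form $T-a-d_f$, and let $R'(a)=\{\sigma\in R(a):\sigma\ge\sigma_0\}$. Every $\sigma$ belongs to $R(a)$ for at most $M$ slots $a$. Call $a$ *good* if
$$
R(a)=R'(a),\qquad\omega(R'(a))\le\frac18,\qquad\sum_{\sigma\in R'(a)}\ln\frac1{p(\sigma)}\le\frac{\ln M}4.\tag{10}
$$
The first condition fails for at most $M\sigma_0\le H/4$ slots. By (9), we have $\sum_a\omega(R'(a))\le2MW/\sigma_0$. So the second condition fails for at most $16MW/\sigma_0\le(M\ln M)/2\le H/4$ slots. Finally,
$$
\sum_a\sum_{\sigma\in R'(a)}\ln\frac1{p(\sigma)}\le M\sum_{\sigma=1}^{16W}\ln\frac{16W}\sigma\le16MW,
$$
so the third condition fails for at most $64MW/\ln M\le H/4$ slots. Hence at least $H/4$ slots are good.

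Form a random set $Z$ by including each $\sigma\in[\sigma_0,T]$ independently with probability $p(\sigma)$. By (9), $\mathbf E\,\omega(Z)\le1/8$. Let $a$ be good. By (10), the event $R(a)\subseteq Z$ has probability at least $M^{-1/4}$. Conditional on this event, the expectation of $\omega(Z)$ is at most $1/8+1/8$, so $\omega(Z)\le1/2$ with conditional probability at least $1/2$.

Summing over the good slots, we find a set $Z$ with $\omega(Z)\le1/2$ for which the number of slots $a$ with $R(a)\subseteq Z$ is at least
$$
\frac H8M^{-1/4}\ge\frac{32WM^{3/4}}{\ln M}\ge8W.
$$
Fix this $Z$. Choose a power of two $n$ with $4W\le n\le8W$, let packets arrive in $n$ of these slots, and apply Lemma 11.

Consider the signal that departs in slot $T$, and let $a$ be its arrival slot. As $a<T$, it makes a first pass, which ends in a slot $T-\sigma$ with $\sigma\in R(a)\subseteq Z$. As $\sigma\ge1$, it enters a second fiber in that slot. At most $k-2$ further passes follow, so this fiber is one of those counted by $\mu(\sigma)$. Lemma 11(ii) and the union bound now give
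$$
1\le\sum_{\sigma\in Z}\mu(\sigma)\Big(\frac2\sigma+\frac1n\Big)\le\omega(Z)+\frac Wn\le\frac34,
$$
which is a contradiction. ∎

**Remark 12** With many ports, knowing the delays is worth much more than a logarithm. Suppose that at most $N$ packets arrive and at most $N$ depart in each slot, and that every delay $x\le D$ is known on arrival. Take two pools of fibers, each with $\lceil2N/d\rceil$ fibers of delay $d$ for $d=1,\ldots,D$. A packet with $x=1$ uses one fiber of the first pool. A packet with $x\ge2$ reserves a fiber of some delay $d\in[1,x-1]$ in the first pool, followed by one of delay $x-d$ in the second.

The counting argument of Clos [18] shows that this is always possible. Each of these delays has at least $2N/(x-1)$ fibers in each pool. So the other packets with the same arrival slot block fewer than $(x-1)/2$ values of $d$ in the first pool, and the other packets with the same departure slot block fewer than $(x-1)/2$ values in the second. For $N\ge D$ and $k=2$, known delays thus need only $O(N\log D)$ fibers, whereas $M^*(N,D,2)=\Theta(N\sqrt D)$.

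## IV. Conclusion

We studied a limit of $k$ recirculations for queues whose departure times are not known on arrival. A crossbar switch then supports a maximum delay of at most $k$. With a copying switch and $k\le\log_2D$, the number of fibers needed for an $N\times N$ priority switch with maximum delay $D$ is $kND^{1/k}$ up to a factor $O(\log^2D)$, and up to a constant factor when $N\ge D^{1-1/k}$.

Two questions remain open. For one queue and fixed $k\ge2$, the minimum number of fibers lies between the orders $(D\log D)^{1/k}$ and $D^{1/k}\log^2D$, and we have not determined the power of the logarithm. Also, the delays in Theorem 4 are chosen by the probabilistic method and its constants are large, so explicit delays with small constants would be useful in practice.

## Appendix A: Proof of Lemma 6

A signal moves from an arrival link into some level, and afterwards only from a level to the one below it. It therefore makes at most $k$ passes.

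Consider a packet that arrives in slot $a$ and departs in slot $T$, where $1\le T-a\le D$. Let $t_0=T$, and let $t_i=(\lfloor T/w_i\rfloor-2)w_i$ for $1\le i\le k$. Then $t_i$ is the start of an $i$-frame, and
$$
2w_i\le T-t_i<3w_i,\qquad t_i+w_i\le t_{i-1}.\tag{11}
$$
The last inequality is clear for $i=1$. For $i\ge2$, it holds because $w_{i-1}$ divides $w_i$ and $2w_{i-1}\le w_i$, so that $t_{i-1}\ge\lfloor T/w_i\rfloor w_i-w_i$.

As $t_k\le T-2D<a<t_0$, there is a $j$ with $t_j\le a<t_{j-1}$. We show that, for $i=j,j-1,\ldots,1$, the packet is fed into level $i$ during $[t_i,t_{i-1})$. These slots precede $T$, so none of the feedings is omitted.

For $i=j$, the claim follows from (R1). Suppose that it holds for some $i\ge2$. By (11), the feeding lies in $[t_{i-1}-3w_i,t_{i-1})$. The packet arrives before $t_{i-1}$ and departs in $[t_{i-1},t_{i-1}+3w_{i-1})$, so it belongs to $U(t_{i-1},3w_{i-1})$. It is therefore due for the $(i-1)$-frame that starts at $t_{i-1}$. By (R2), it is fed into level $i-1$ during that frame, which lies in $[t_{i-1},t_{i-2})$ by (11). This completes the induction.

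Thus the packet is fed into level 1 in a slot $\tau$ with $1\le T-\tau<3w_1$. Its bank has a fiber of delay $T-\tau$, which delivers the packet in slot $T$.

## Appendix B: Proof of Lemma 7

Let $J=\lfloor\log_2m\rfloor$. For $0\le j\le J$, let $r_j=N2^j$ and $n_j=Lr_j$.

*Step 1: dispersers.* For each $j$, there are sets $E_j(u)\subseteq\{1,\ldots,n_j\}$, $u\in I$, of size at most $2L$ such that
$$
\Big|\bigcup_{u\in K}E_j(u)\Big|>\frac{n_j}2\quad\text{for every }K\subseteq I\text{ with }|K|\ge r_j.\tag{12}
$$
To see this, form each $E_j(u)$ from $2L$ independent uniform samples. Fix $K$ of size $r_j$ and $Y\subseteq\{1,\ldots,n_j\}$ of size at most $n_j/2$. The $2n_j$ samples that belong to $K$ all lie in $Y$ with probability at most $2^{-2n_j}$. Since $L>\log_2(em)$, the number of pairs $(K,Y)$ is at most
$$
\binom{Nm}{r_j}2^{n_j}\le(em)^{r_j}2^{n_j}<2^{2n_j}.
$$
So (12) holds with positive probability.

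*Step 2: shifts.* Choose $\alpha_j(z)\in\mathbf Z_w$ independently and uniformly for $0\le j\le J$ and $1\le z\le n_j$. For a nontrivial character $\chi$ of $\mathbf Z_w$, let
$$
X_j(\chi)=n_j^{-1/2}\sum_{z=1}^{n_j}\chi(\alpha_j(z)).
$$
The terms of this sum have mean zero, and their real and imaginary parts lie in $[-1,1]$. Let $Y$ be the real or the imaginary part of $X_j(\chi)$. Hoeffding's lemma gives $\mathbf E\,e^{sY}\le e^{s^2/2}$ for all real $s$. With an independent standard normal variable $g$, we get
$$
\mathbf E\,e^{Y^2/4}=\mathbf E\,e^{gY/\sqrt2}\le\mathbf E\,e^{g^2/4}=\sqrt2.
$$
By the Cauchy–Schwarz inequality, $\mathbf E\,e^{|X_j(\chi)|^2/8}\le\sqrt2$. The variables for different $j$ are independent. Since $2^{(J+1)/2}\le m$ and $NL\ge128\ln(mw)$, Markov's inequality gives
$$
\Pr\Big[\sum_{j=0}^J|X_j(\chi)|^2>\frac{NL}{16}\Big]\le2^{(J+1)/2}e^{-NL/128}\le\frac1w.
$$
There are $w-1$ nontrivial characters. We can therefore fix the shifts so that
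$$
\sum_{j=0}^J|X_j(\chi)|^2\le\frac{NL}{16}\quad\text{for every nontrivial }\chi.\tag{13}
$$

*Step 3: expansion.* Let
$$
A_u=\{0\}\cup\{\alpha_j(z):0\le j\le J,\ z\in E_j(u)\}.
$$
These sets have the stated size. Given $S$, let $R$ be the union in (4), and assume that $|R|<w/4$. We must show that $|S|\le2N|R|$.

Let $f=\mathbf 1_R-|R|/w$. Then $\sum_vf(v)=0$ and $\sum_vf(v)^2\le|R|$. Define
$$
f_j(v)=\frac1{n_j}\sum_{z=1}^{n_j}f(v+\alpha_j(z)).
$$
This averaging multiplies the Fourier coefficient of $f$ at each nontrivial $\chi$ by $n_j^{-1/2}X_j(\chi)$, and the coefficient at the trivial character is zero. By Parseval's identity and (13),
$$
\sum_{j=0}^Jn_j\sum_vf_j(v)^2\le\frac{NL}{16}|R|.\tag{14}
$$

Let $S_v=\{u:(u,v)\in S\}$ and $V_j=\{v:|S_v|\ge r_j\}$. If $v\in V_j$, then (12) shows that $v+\alpha_j(z)\in R$ for more than half of the values of $z$. Hence $f_j(v)>1/2-1/4=1/4$. Substituting this in (14) gives
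$$
\sum_{j=0}^Jr_j|V_j|\le N|R|.\tag{15}
$$

Since $|S_v|\le Nm<2r_J$ and $N+r_0+\cdots+r_j=2r_j$, every $v$ satisfies
$$
|S_v|\le N+\sum_{j:\,v\in V_j}r_j.
$$
Moreover, $S_v\ne\emptyset$ implies $v\in R$, because $0\in A_u$ for all $u$. Summing over these $v$ and using (15), we obtain $|S|\le2N|R|$.

## Appendix C: Proof of Lemma 11

Write $n=2^r$, and let $\xi_0,\ldots,\xi_{r-1}$ be independent fair bits. All queues receive the same requests:
$$
c(t)=\begin{cases}0,&\text{if }t\le T-n,\\ \xi_i,&\text{if }2^i\le T-t<2^{i+1}\text{ for some }0\le i<r,\\ 1,&\text{if }t\ge T.\end{cases}
$$

(i) No request comes before slot $T-n+1\ge H$, so all packets have arrived by the time of the first request. The number of requests before slot $T$ is $X=\sum_{i<r}2^i\xi_i\le n-1$. In each queue, the packet with the $(X+1)$th highest priority therefore departs in slot $T$. The last packet departs by slot $T+n-1<3H\le D$.

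(ii) Let $i=\min\{r,\lfloor\log_2\sigma\rfloor\}$. The inputs through slot $T-\sigma$ are determined by the bits $\xi_j$ with $j\ge i$. Hence so is the packet, if any, that fiber $f$ receives in that slot. Conditional on these bits, $X$ is uniform on $2^i$ values, and this packet departs in slot $T$ for at most one of them. The probability in question is thus at most $2^{-i}\le\max\{1/n,\ 2/(\sigma+1)\}$.
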